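# A Short Proof of the Chisquare Limit for Nonparametric Likelihood Ratio Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen (1985) showed that, for i.i.d. bounded nondegenerate data, the nonparametric likelihood ratio interval for the mean with threshold $c$ has asymptotic coverage $P(\chi^2_{(1)}\le-2\log c)$. This article proves the theorem by a change of variables. The weights with likelihood ratio at least $c$ are parametrized by a Euclidean ball, and coverage depends on the extremes of a nearly linear function on that ball. No Lagrange multiplier, dual problem or convex hull condition is needed. The proof applies whenever the variance is finite and positive. Its one estimate holds for every sample, and also gives coverage error $O(n^{-1/2})$ for bounded data.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$. Throughout, $F$ denotes a choice of weights $w_i\ge0$ with $\sum w_i=1$, one for each observation. Its likelihood ratio and its mean are

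$$R(F)=\prod_{i=1}^n nw_i,\qquad M(F)=\sum_{i=1}^n w_iX_i .$$

Fix $0<c\le1$ and put $r=\sqrt{-2\log c}$. The nonparametric likelihood ratio (n.l.r.) interval, now usually called the empirical likelihood interval, has endpoints

$$X_L=\inf_{R(F)\ge c}M(F),\qquad X_U=\sup_{R(F)\ge c}M(F).$$

Both are attained, by compactness.

Theorem 1 of Owen (1985) is a nonparametric counterpart of the theorem of Wilks (1938). It states that $P(X_L\le\mu\le X_U)\to P(\chi^2_{(1)}\le r^2)$ when the distribution is nondegenerate and has bounded support. Owen (1988) weakened boundedness to a third moment, and Owen (1990) treated vectors with finite covariance.

The proof given here starts from the fact that coverage depends only on the signs that $\sum w_i(X_i-\mu)$ can take. The weights therefore need not be normalized. For unnormalized weights, a substitution in each coordinate turns the likelihood constraint into $\|v\|\le r$. It remains to maximize and minimize a linear function over a ball.

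Section 2 gives the substitution. Section 3 proves the theorem, and then the rate of convergence for bounded data. Section 4 treats vector means and M-estimates, and Section 5 comments on the scope of the method.

Earlier proofs follow three main routes. The first characterizes the optimal weights by a Lagrange multiplier. One shows that the multiplier exists and is small, and then expands the log likelihood ratio. This is the route of Owen (1985, 1988, 1990, 2001). Hjort, McKeague and Van Keilegom (2009) recast it as a quadratic approximation to the dual problem, and Peng and Schick (2013) give a deterministic version.

The second route works with the weights themselves, and is the closest in outlook to this article. Duchi, Glynn and Namkoong (2021) trap the likelihood region between an inner set and an outer set, using a Huber function. They optimize over each, the outer one through its Lagrangian dual. See also Namkoong (2026).

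The third route is the shortest that we know of. Ram and Ramdas (2026) prove a law of the iterated logarithm for a closely related statistic, and their argument adapts to the present problem. They bound the statistic on one side with an explicit affine tilt, and on the other with the Donsker–Varadhan inequality. Each bound is then expanded, once the tilt has been shown to be small.

The last two routes need two separate bounds, and all three use an approximation that is valid only when some random quantity is small. Here the parametrization is exact, so one estimate serves in both directions. That estimate holds for every sample, so there is no exceptional event to remove.

The ingredients are classical. Freeing the sum of the weights is the idea behind the multinomial–Poisson transformation (Baker, 1994). The signed root (1) below is the standard substitution in the asymptotics of gamma integrals (Temme, 1979). For $v>0$, a sharper form of Lemma 1(a) is known as a bound on the Lambert function (Chatzigeorgiou, 2013). The contribution is the proof obtained by combining them, which we have not seen elsewhere. The limit theorems themselves are not new.

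## 2. The likelihood region as the image of a ball

The function $y-1-\log y$ decreases strictly from $\infty$ to $0$ on $(0,1]$, and increases strictly from $0$ to $\infty$ on $[1,\infty)$. Hence

$$\tfrac12v^2=y-1-\log y,\qquad \operatorname{sign}v=\operatorname{sign}(y-1) \tag{1}$$

defines a continuous increasing bijection $v\mapsto y(v)$ from $\mathbb R$ onto $(0,\infty)$. Let $B$ be the Euclidean ball $\{v\in\mathbb R^n:\|v\|\le r\}$.

**Lemma 1**

*(a) For every real $v$, $\ 0\le y(v)-1-v\le v^2/2$.*

*(b) $R(F)\ge c$ if and only if $w_i=y(v_i)/\sum_j y(v_j)$, $i=1,\dots,n$, for some $v\in B$.*

**Proof:** (a) For all $t>0$,

$$\frac{\log t}{t}\le\frac{t-1}{t}\le t-1 .$$

Integrating from $1$ to $y=y(v)$ gives $(\log y)^2\le v^2\le(y-1)^2$ when $y\ge1$, and the reverse inequalities when $y\le1$. The numbers $\log y$, $v$ and $y-1$ have the same sign, so in both cases $\log y\le v\le y-1$. Now substitute $\log y=y-1-v^2/2$.

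(b) Let $y_i=y(v_i)$ have average $\bar y$, and let $nw_i=y_i/\bar y$. Summing (1) gives

$$-2\log R(F)=\|v\|^2-2n(\bar y-1-\log\bar y)\le\|v\|^2,$$

with equality if $\bar y=1$. Thus $v\in B$ implies $R(F)\ge c$. Conversely, if $R(F)\ge c$, the weights are positive and we may take $y_i=nw_i$. Then $\bar y=1$, so $\|v\|^2=-2\log R(F)\le r^2$. ∎

## 3. Asymptotics for the mean

**Theorem 1**

*Let $X_i$ be i.i.d. with mean $\mu$ and variance $0<\sigma^2<\infty$, as is the case for any nondegenerate distribution with bounded support. Then for $0<c\le1$,*

$$P(X_L\le\mu\le X_U)\to P(\chi^2_{(1)}\le-2\log c).$$

**Proof:** Put $D_i=X_i-\mu$, $S=\sum D_i$ and $m=\max|D_i|$. Let $G_L$ and $G_U$ be the minimum and maximum over $B$ of

$$G(v)=\sum y(v_i)D_i .$$

For the weights in Lemma 1(b), $M(F)-\mu$ has the sign of $G(v)$. So $X_L\le\mu$ iff $G_L\le0$, and $X_U\ge\mu$ iff $G_U\ge0$.

By Lemma 1(a), $|G(v)-S-v\cdot D|\le r^2m/2$ on $B$. The extremes of $v\cdot D$ on $B$ are $\pm r\|D\|$. Therefore

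$$\bigl|G_L-(S-r\|D\|)\bigr|\le\tfrac12r^2m,\qquad \bigl|G_U-(S+r\|D\|)\bigr|\le\tfrac12r^2m. \tag{2}$$

Divide by $\sigma\sqrt n$. By the central limit theorem, $S/(\sigma\sqrt n)\to Z\sim N(0,1)$ in distribution. By the law of large numbers, $\|D\|/(\sigma\sqrt n)\to1$. Also $m/\sqrt n\to0$ in probability. This is immediate for bounded data, and in general

$$P(m>\epsilon\sqrt n)\le nP(|D_1|>\epsilon\sqrt n)\le\epsilon^{-2}E\bigl(D_1^2;\,|D_1|>\epsilon\sqrt n\bigr)\to0 .$$

Hence

$$\frac{(G_L,\,G_U)}{\sigma\sqrt n}\to(Z-r,\;Z+r)\quad\text{in distribution.} \tag{3}$$

Since $P(Z=\pm r)=0$, it follows that $P(G_L\le0\le G_U)\to P(Z^2\le r^2)$. ∎

This completes the proof of Owen's theorem. The rest of the article draws further consequences from (2), which holds for arbitrary real numbers $D_i$.

Because $B$ is connected, the means $M(F)$ with $R(F)\ge c$ fill the interval $[X_L,X_U]$. Let $R^\circ$ be the largest $R(F)$ subject to $M(F)=\mu$, or $0$ if there is no such $F$. Coverage is then the event $R^\circ\ge c$, so Theorem 1 also says that $-2\log R^\circ\to\chi^2_{(1)}$ in distribution.

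Owen (1985) remarks that the approximation has error of order $n^{-1/2}$. To prove this we use the Berry–Esseen theorem (Feller, 1971, section XVI.5). It states that if $W_i$ are i.i.d. with mean $0$ and variance $s^2>0$, then

$$\sup_x\Bigl|P\Bigl(\sum W_i\le xs\sqrt n\Bigr)-\Phi(x)\Bigr|\le \frac{3E|W_1|^3}{s^3\sqrt n},$$

where $\Phi$ is the standard normal distribution function.

**Theorem 2**

*If the $X_i$ are i.i.d., bounded and nondegenerate, then for fixed $0<c\le1$ the error in Theorem 1 is $O(n^{-1/2})$.*

**Proof:** Rescale so that $\sigma=1$, and let $|D_i|\le K$. Put $V=\|D\|^2/n-1$. We have

$$0\le1+V/2-\sqrt{1+V}=\tfrac12(\sqrt{1+V}-1)^2\le V^2/2,$$

so (2) gives

$$\frac{G_L}{\sqrt n}=\frac1{\sqrt n}\sum W_i-r+\eta,$$

where

$$W_i=D_i-\frac{r(D_i^2-1)}{2\sqrt n},\qquad |\eta|\le\frac{rV^2}2+\frac{r^2K}{2\sqrt n}.$$

By Markov's inequality, $P(V^2>n^{-1/2})\le K^4n^{-1/2}$. Outside that event $|\eta|\le an^{-1/2}$, with $a=(r+r^2K)/2$. Thus $P(G_L>0)$ lies between the two probabilities

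$$P\Bigl(n^{-1/2}\sum W_i>r\pm an^{-1/2}\Bigr),$$

up to an error of $K^4n^{-1/2}$.

For each $n$ the $W_i$ are i.i.d. with mean $0$ and variance $1+O(n^{-1/2})$, and they are bounded uniformly in $n$. By the Berry–Esseen theorem both probabilities equal $1-\Phi(r)+O(n^{-1/2})$. So therefore does $P(X_L>\mu)=P(G_L>0)$. Changing the signs of the data gives the same value for $P(X_U<\mu)$. These two events are disjoint, and their union is the failure to cover $\mu$. ∎

## 4. Vector means and M-estimates

The vector theorem of Owen (1990) follows by applying (2) in every direction.

**Theorem 3**

*Let $X_i\in\mathbb R^d$ be i.i.d. with mean $\mu$ and finite nonsingular covariance. Let $0<c\le1$ and $C=\{M(F):R(F)\ge c\}$. Then $P(\mu\in C)\to P(\chi^2_{(d)}\le-2\log c)$.*

**Proof:** After a linear transformation the covariance is the identity. Put $D_i=X_i-\mu$ and $S=\sum D_i$. For a unit vector $\theta$, let $G_U(\theta)$ be $G_U$ computed from the numbers $\theta\cdot D_i$.

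The set $C$ is compact, and it is convex because $\log R$ is concave in the weights. By separation and Lemma 1(b), $\mu\in C$ iff $\min_\theta G_U(\theta)\ge0$.

As before, $\max\|D_i\|/\sqrt n\to0$ and $n^{-1}\sum D_iD_i^T\to I$ in probability. So (2) gives

$$G_U(\theta)/\sqrt n=\theta\cdot S/\sqrt n+r+o_p(1)$$

uniformly in $\theta$. The minimum over $\theta$ is $r-\|S\|/\sqrt n+o_p(1)$, and $\|S\|^2/n\to\chi^2_{(d)}$ in distribution. ∎

The extension to M-estimates in Owen (1985, section 4) is also a question of signs.

**Theorem 4**

*Let $X_i$ be i.i.d. and $0<c\le1$. Let $\psi(x,\tau)$ be nonincreasing in $\tau$, with $E\psi(X_1,\tau_0)=0$ and $0<E\psi(X_1,\tau_0)^2<\infty$. Suppose that $\sum w_i\psi(X_i,\tau)=0$ has a root $T(F)$ whenever $R(F)\ge c$. Then*

$$P\Bigl(\inf_{R\ge c}T(F)<\tau_0<\sup_{R\ge c}T(F)\Bigr)\to P(\chi^2_{(1)}\le-2\log c).$$

**Proof:** Take $D_i=\psi(X_i,\tau_0)$. By monotonicity, $\sum w_iD_i>0$ implies $T(F)>\tau_0$, which in turn implies $\sum w_iD_i\ge0$. The same holds with all three inequalities reversed. By Lemma 1(b), the event in the theorem therefore contains $\{G_L<0<G_U\}$ and is contained in $\{G_L\le0\le G_U\}$. By (3), both of these have limiting probability $P(Z^2\le r^2)$. ∎

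## 5. Final remarks

When $D\ne0$, inequality (2) compares the n.l.r. interval with the test based on the self-normalized sum $S/\|D\|$. The interval covers $\mu$ if $|S|/\|D\|\le r-\delta$, and misses it if $|S|/\|D\|>r+\delta$, where $\delta=r^2m/(2\|D\|)$. This is true even when all the observations fall on one side of $\mu$, which is why no convex hull condition arises. Independence enters the proof of Theorem 1 only through the limits of $S$, $\|D\|$ and $m$.

The argument is a first order one. The response of the interval to skewness lies in the term $\sum(y(v_i)-1-v_i)D_i$, which we have only bounded. In particular, we do not recover the $O(n^{-1})$ coverage error or the Bartlett correction that hold under further moment and smoothness conditions (DiCiccio, Hall and Romano, 1991).
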